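# Gaussian predictive Bayes in over-parameterized linear models as implicit Huber-type regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Bayes (PB) chooses a posterior by scoring its predictive distribution, and it often outperforms standard Bayesian inference in over-parameterized models. This has been attributed to flat minima, but what PB estimates in such models has not been identified. We identify it for full-covariance Gaussian posteriors in linear models with $k$ strong features and many weak features that are nearly orthonormal on the sample. For a Gaussian likelihood and a temperature $\alpha$ no larger than the risk parameter $\gamma$, PB and its entropic-risk extension reduce to regression under an explicit loss that is convex in the residual and has bounded slope. For sub-Gaussian strong features, $k\ln N=o(N)$, a suitable prior and independent noise, we derive three consequences. With $\alpha=\gamma$, a noise-free likelihood and moderate noise, the limit is exactly Huber regression. Under symmetric integrable noise with zero in its support, the squared error is $O(k\ln N/N)$ plus prior and orthogonality terms, whereas under $p$-stable noise the Bayesian mean cannot beat $N^{-2(p-1)/p}$. Under skewed noise such as a centered exponential, PB is inconsistent in mean squared error although Bayesian inference is consistent. Finally, for smooth nonlinear models with isotropic posteriors in a small-noise limit, we show that risk seeking can select strictly sharper minima.

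## 1 INTRODUCTION

Bayesian inference predicts by averaging a model over a posterior, yet that posterior rewards the fit of individual parameters rather than the fit of their average. Predictive Bayes (PB) instead maximizes the likelihood of the averaged model, with a Kullback–Leibler (KL) penalty toward the prior (Masegosa, 2020; Morningstar et al., 2022). The idea has since grown into predictive variational inference (Lai et al., 2024) and predictively oriented posteriors (McLatchie et al., 2025).

Futami et al. (2022) observed that PB minimizes an entropic risk, and embedded it in a family called Ent-VI. Two of their questions remain open for over-parameterized models. i) Why does PB behave differently from standard variational inference (VI)? Using a Taylor expansion, they proposed an implicit regularization toward flat minima. ii) Can the mean of PB be trusted? A method that scores densities might widen its predictions while leaving the mean squared error (MSE) large. Their MSE guarantee assumes a compact parameter space, and its explicit rate grows with the number of parameters.

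In this paper, we answer both questions for full-covariance Gaussian posteriors in the standard setting of benign overfitting, namely linear models whose weak features are nearly orthonormal on the sample. The answer is that **risk seeking changes the loss function**. An over-parameterized posterior has a private direction for each observation. Giving that direction variance $v$ costs about $v$ in the penalty and reduces a squared residual $r^2$ to about $r^2/v$. A large residual therefore costs $2|r|$ rather than $r^2$.

First, we eliminate the weak features from the objective. The reduction is exact for every bounded likelihood when these features are orthonormal, and we bound its error in the Gaussian case when they are only nearly so. For the Gaussian likelihood with $\alpha\le\gamma$, which includes PB itself, we compute the implicit loss and determine the limit of the estimator.

Next, for sub-Gaussian strong features and independent noise, we show the benefit and the price of this loss. Under symmetric stable noise, Ent-VI can be polynomially faster than Bayesian inference at every temperature. Under skewed noise it is inconsistent in MSE, although the regression function is correctly specified.

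Finally, we return to flat minima. For smooth nonlinear models with isotropic posteriors, we derive the minimum selected in a small-noise limit and find that it can be sharper than that of standard VI.

## 2 RELATED WORK

The Ent-VI objective also arises in approximate $\alpha$-divergence inference (Li and Gal, 2017). Existing guarantees for predictive objectives mainly concern the predictive score, or convergence to the best mixture in a fixed model (Sheth and Khardon, 2017; Lai et al., 2024; McLatchie et al., 2025). Cordero-Encinar et al. (2026) determined when a point mass is locally unstable for the population objective. Predictive objectives for Gaussian processes were developed by Jankowiak et al. (2020) and Lau et al. (2026). To our knowledge, the estimator in the over-parameterized limit has not been identified before.

The split into strong and weak features comes from the theory of benign overfitting (Bartlett et al., 2020; Tsigler and Bartlett, 2023). A similar structure occurs for neural kernels in high dimension (Ghorbani et al., 2021). Closest to our work, Shamir (2022) and Zhou et al. (2022) showed that weak features give a point estimator an implicit loss, which is a Moreau envelope of the original one. The Moreau envelope of the squared loss is again a squared loss. In our problem the weak features also adjust the posterior *variance*, and this is what changes the shape of the loss.

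The loss of Huber (1964) has a classical representation as an infimum of weighted squares (Black and Rangarajan, 1996). Wang and Blei (2018) obtained robustness by giving each observation its own parameter. Here neither device is put into the model: the likelihood, prior and posterior are all Gaussian. For flatness, it is known that averaging a loss over weight noise penalizes the Hessian trace (Orvieto et al., 2023). We derive the entropic counterpart.

## 3 PRELIMINARIES

### 3.1 Notations and settings

We observe $(x_n,y_n)_{n=1}^N$ and use the model

$$f_\theta(x)=\beta^\top\varphi(x)+z^\top\psi(x),\qquad \theta=(\beta,z)\in\mathbb R^k\times\mathbb R^D,$$

with prior $\pi=\mathcal N(0,\Pi)\otimes\mathcal N(0,I_D)$ and likelihood $p(y\,|\,f_\theta(x))$. We call $\varphi$ the strong features and $\psi$ the weak features. The matrices $\Phi$ and $\Psi$ have rows $\varphi_n=\varphi(x_n)$ and $\psi_n=\psi(x_n)$.

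We consider the case where $G:=\Psi\Psi^\top$ is close to $I_N$. The case $G\approx\kappa I_N$ reduces to this one by measuring $y$ in units of $\sqrt\kappa$.

We write $\|\cdot\|$ for the operator norm, $P_N$ for the sample average, and $\mathbb E_x$ for the expectation over a fresh input.

### 3.2 Predictive Bayes

For $\alpha,\gamma>0$, Ent-VI minimizes

$$-\frac1{\gamma N}\sum_{n}\ln\mathbb E_q\,p(y_n|f_\theta(x_n))^\gamma+\frac{\mathrm{KL}(q|\pi)}{\alpha N}.\tag{1}$$

PB is the case $\gamma=1$, and standard VI is the limit $\gamma\to0$. Unless stated otherwise, $q$ ranges over all nondegenerate Gaussians.

Put $a:=\alpha/\gamma$, and let $\mu_n$ and $v_n$ be the mean and variance of $f_\theta(x_n)$ under $q$. Multiplying Eq. (1) by $2\alpha N$ gives

$$J(q)=\sum_n\Lambda_n(\mu_n,v_n)+2\,\mathrm{KL}(q|\pi),\qquad \Lambda_n(\mu,v)=-2a\ln\mathbb E\,p(y_n|\mu+\sqrt vZ)^\gamma,$$

where $Z$ is standard normal. For the Gaussian likelihood with variance $\sigma^2$, put $\lambda:=\sigma^2/\gamma$. Dropping a constant, we have

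$$\Lambda_n(\mu,v)=a\Big[\frac{(y_n-\mu)^2}{\lambda+v}+\ln(\lambda+v)\Big].\tag{2}$$

We also use Eq. (2) at $\lambda=0$, the noise-free likelihood.

The infimum need not be attained when $\lambda=0$, so we let $\hat q$ be any Gaussian with $J(\hat q)\le\inf J+1$. Its $\beta$-marginal is $\mathcal N(\hat m,\hat S)$, its mean for $z$ is $\hat z$, and its prediction is $\hat f=\hat m^\top\varphi+\hat z^\top\psi$.

For the Gaussian likelihood, standard VI returns the exact tempered posterior. Its mean is a ridge estimator, or the minimum-norm interpolant when $\sigma=0$.

## 4 METHOD

We derive the implicit loss in Sections 4.1 and 4.2 and its statistical consequences in Sections 4.3 and 4.4. Sections 4.5 and 4.6 treat the temperature and flat minima.

### 4.1 Reduction of the objective function

Define

$$\rho_n(\mu,s):=\inf_{b,c\in\mathbb R,\ d>0}\Big\{\Lambda_n\big(\mu+c,(\sqrt s+b)^2+d\big)+c^2+b^2+d-1-\ln d\Big\},\tag{3}$$

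$$R_N(m,S):=\sum_n\rho_n(m^\top\varphi_n,\ \varphi_n^\top S\varphi_n)+2\,\mathrm{KL}\big(\mathcal N(m,S)\,|\,\mathcal N(0,\Pi)\big).$$

In Eq. (3), $s$ is the predictive variance supplied by the strong features. The weak features shift the mean by $c$, amplify or cancel that variance through $b$, and add a private variance $d$.

**Theorem 1.**

*(i) Let $G=I$. Suppose that each $p(y_n|\cdot)$ is bounded and not almost everywhere zero, or that Eq. (2) holds with $a\le1$. For all $m$ and $S\succ0$, the infimum of $J$ over Gaussians with $\beta$-marginal $\mathcal N(m,S)$ equals $R_N(m,S)$. In the bounded case,*

$$\limsup_{|\mu|\to\infty}\rho_n(\mu,s)/|\mu|\le2\sqrt a.$$

*(ii) Suppose that Eq. (2) holds with $a\le1$, and that $\|G-I\|\le\eta\le1/8$. Then*

$$R_N(\hat m,\hat S)+N\le(1+16\eta)(\inf R_N+N)+2,\qquad |\hat z|^2\le7(\inf R_N+N+1).$$

See Appendix A for the proof. The theorem is deterministic and places no condition on the labels or the strong features. However fast the original loss grows, the implicit loss grows at most linearly.

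### 4.2 Response function of the implicit loss

From here through Section 4.4, the likelihood is Gaussian, and $a\in(0,1]$ and $\lambda\ge0$ are fixed. Put

$$H(u):=\sqrt{1+4u}-1-\ln\frac{1+\sqrt{1+4u}}2,$$

$$W(v,s):=a\ln(\lambda+v)-\ln v+v-1+s-H(sv),$$

with $W(0,s)$ defined as a limit. Huber's loss is $h(r)=r^2$ for $|r|\le1$ and $h(r)=2|r|-1$ otherwise.

**Theorem 2.** *We have $\rho_n(\mu,s)=\rho(y_n-\mu,s)$, where*

$$\rho(r,s)=\min_{v\ge0}\Big\{\frac{ar^2}{a+\lambda+v}+W(v,s)\Big\}.\tag{4}$$

*The function $\rho$ is even and convex in $r$. Its response $g:=\frac12\partial_r\rho$ satisfies $|g|\le\sqrt a$, and $g(r,s)\to\sqrt a$ as $r\to\infty$. If $(a,\lambda)=(1,0)$, then*

$$\rho(r,0)=h(r)-1.$$

See Appendix B for the proof. Standard VI responds linearly to a residual, whereas Ent-VI clips its response. In the original units, Huber's threshold is $\sqrt\kappa$, the prior standard deviation of the weak part of the model.

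### 4.3 Convergence property of Ent-VI

We now take i.i.d. data. Their distribution, $k$, $D$ and $\Pi$ may all depend on $N$.

**Assumption 1.**

*i) $\mathbb E\varphi\varphi^\top=I_k$, and $\mathbb E\exp((u^\top\varphi)^2/L^2)\le2$ for a fixed $L$ and all unit vectors $u$. Also $k\ln N=o(N)$.*

*ii) $\tau I\preceq\Pi\preceq NI$ with $N\tau\to\infty$.*

*iii) $\mathbb E\varphi\psi^\top=0$, and $\eta_N:=\|G-I\|+N\|\mathbb E\psi\psi^\top\|\to0$ in probability.*

*iv) The label $y$ is uniformly integrable over $N$.*

For $S\succeq0$, define the implicit risk $\mathcal R(m,S):=\mathbb E\,\rho(y-m^\top\varphi,\ \varphi^\top S\varphi)$.

**Theorem 3.** *Under Assumption 1, $\mathcal R(\hat m,\hat S)-\inf\mathcal R\to0$ in probability, and $\mathbb E_x(\hat f-\hat m^\top\varphi)^2=O_P(\eta_N)$.*

See Appendix C for the proof. The model need not be well specified. For additive noise, the limit is described by two scalars.

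**Assumption 2.** *The first strong feature is the constant $1$, and $y=f^*(x)+\varepsilon$, where $f^*=\beta^{*\top}\varphi$ and $|\beta^*|$ is bounded. The noise $\varepsilon$ is independent of $x$ and has a fixed law with $\mathbb E|\varepsilon|<\infty$.*

Let $\mathcal M$ be the set of minimizers of $\bar\rho(t,s):=\mathbb E\rho(\varepsilon-t,s)$ on $\mathbb R\times[0,\infty)$. Let $\mathcal T$ be its projection on the $t$-axis.

**Corollary 1.** *Under Assumptions 1 and 2, $\mathcal M$ is nonempty and compact, and*

$$\mathbb E_x\,\mathrm{dist}\big(\hat f(x)-f^*(x),\ \mathcal T\big)^2\to0\quad\text{in probability}.$$

*If $(a,\lambda)=(1,0)$, the following also hold.*

*(i) If $\min_t\mathbb Eh(\varepsilon-t)<2$, for example if $\mathrm{Var}\,\varepsilon<2$, then $\mathcal M=\big(\operatorname{argmin}_t\mathbb Eh(\varepsilon-t)\big)\times\{0\}$.*

*(ii) If $\varepsilon$ is symmetric, then $(0,0)\in\mathcal M$ if and only if $\mathbb E(|\varepsilon|-1)_+\le1$.*

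See Appendix D for the proof. Under the condition in (i), PB has exactly the limit of Huber regression. Part (ii) locates the end of this phase for symmetric noise. Beyond it, the strong features keep a variance of order one.

### 4.4 Robustness and the MSE

Write $\mathrm{MSE}:=\mathbb E_x(\hat f-f^*)^2$, and use the same notation for the other estimators. The bounded response gives Ent-VI an advantage that tempering cannot reproduce.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and that $\varepsilon$ is symmetric with $0$ in its support.*

*(i) Ent-VI satisfies*

$$\mathrm{MSE}=O_P\Big(\frac{k\ln N}N+\frac1{N\tau}+\eta_N\Big).$$

*(ii) Let $\varepsilon$ be symmetric $p$-stable with $1<p<2$, and let $|\beta^*|=1$. There is $c>0$ such that, for every choice of $\alpha$ and $\sigma$ that does not depend on the labels, standard VI has $\mathrm{MSE}\ge cN^{-2(p-1)/p}$ with probability at least $1/3$.*

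See Appendix E for the proof. The same mechanism moves the target when the noise is skewed. We call a centered $\varepsilon$ *right-skewed* if $\mathbb E[\varepsilon1\{|\varepsilon|>c\}]\ge0$ for all $c\ge0$, with strict inequality on some open subinterval of $(1,\infty)$.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2<\infty$.*

*(i) If $\varepsilon$ is right-skewed, then $\max\mathcal T<0$. Hence Ent-VI has $\mathrm{MSE}\ge(\max\mathcal T)^2-o_P(1)$ and is inconsistent.*

*(ii) Standard VI has $\mathrm{MSE}\to0$ in probability for all fixed $\alpha>0$ and $\sigma\ge0$.*

*(iii) If $\sigma>0$ and $N\max_{n,j}\psi_{nj}^2\to0$ in probability, then Ent-VI restricted to diagonal Gaussians has $\mathrm{MSE}\to0$ in probability.*

See Appendix F for the proof. The concern about the MSE raised by Futami et al. (2022) is thus justified in this setting, for every $\alpha\le\gamma$ and every $\sigma$. Moreover, enlarging the variational family can turn a consistent estimator into an inconsistent one. With dense features, a diagonal covariance cannot widen the prediction at one observation alone.

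### 4.5 The boundary $\alpha=\gamma$

The restriction $a\le1$ reflects a transition that does not require near-orthogonality.

**Proposition 1.** *Take the Gaussian likelihood and any features for which the prior covariance of $(f_\theta(x_n))_n$ is invertible.*

*(i) At every stationary point of $J$, the mean is the ridge estimator with weights $a/(\lambda+v_n)$. All leverage scores of this ridge regression are at most $a$.*

*(ii) If $a>1$ and $\sigma\to0$ with the data fixed, the mean of any minimizer converges to the minimum-norm interpolant.*

See Appendix G for the proof. For $\alpha<\gamma$, no observation attains the unit leverage of an interpolant, even at $\sigma=0$. For $\alpha>\gamma$, the small-noise limit of the mean is that of standard VI.

### 4.6 Relation to flat minima

In a linear model with squared loss all minima have the same Hessian, so the effects above cannot come from flatness. We now consider nonlinear models, with the isotropic posterior used by Futami et al. (2022).

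Let $f_n(\theta)$ be the output at $x_n$. Assume that it is $C^1$ with a polynomially bounded gradient, and that $\mathcal Z=\{\theta:f_n(\theta)=y_n\text{ for all }n\}$ is nonempty. Take the Gaussian likelihood, $\pi=\mathcal N(0,I)$, and $q=\mathcal N(\mu,\nu\sigma^2I)$ with $\nu>0$ fixed. Put $c_n(\theta)=\nu|\nabla f_n(\theta)|^2$.

**Proposition 2.** *As $\sigma\to0$, the means $\mu$ minimizing Eq. (1) stay bounded, and every limit point $\theta_\gamma$ minimizes over $\mathcal Z$*

$$F_\gamma(\theta)=\sum_n\frac1\gamma\ln\big(1+\gamma c_n(\theta)\big)+\frac{|\theta|^2}\alpha.$$

*For standard VI, every limit point $\theta_0$ minimizes $F_0=\sum_nc_n+|\theta|^2/\alpha$ over $\mathcal Z$. In particular, $|\theta_\gamma|\le|\theta_0|$ implies $\sum_nc_n(\theta_\gamma)\ge\sum_nc_n(\theta_0)$.*

See Appendix G for the proof. For $C^2$ models, $\sum_nc_n$ is proportional on $\mathcal Z$ to the Hessian trace of the training loss. In this limit, risk seeking therefore weakens the sharpness penalty of standard VI.

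## 5 EXAMPLES

Let $\varphi$ consist of a constant and $k-1$ standard normal coordinates, with $k$ fixed and $\Pi=I$. Let $\psi\sim\mathcal N(0,I_D/D)$ be independent of $\varphi$, with $D\ge N$. Standard singular value bounds give $\eta_N=O_P(\sqrt{N/D})$ (Vershynin, 2018, Theorem 4.6.1), and $N\max\psi_{nj}^2=O_P(N\ln D/D)$. We take $D=N^3$.

**Heavy tails.** Under symmetric $3/2$-stable noise with $|\beta^*|=1$, PB with $\alpha\le1$ has MSE $O_P(\ln N/N)$. Every tempered posterior has MSE at least $cN^{-2/3}$ with probability at least $1/3$.

**Skewed noise.** Let $\varepsilon=3$ with probability $1/10$, and $\varepsilon=-1/3$ otherwise. Its mean is $0$, its variance is $1$, and its Huber location is $-2/9$. For $(a,\lambda)=(1,0)$, the MSE of PB converges to $4/81$, while that of Bayesian inference converges to $0$.

A centered exponential of any scale is also right-skewed. At unit scale,

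$$\mathbb E[\varepsilon1\{|\varepsilon|>c\}]=(1+c)e^{-1-c}-(1-c)_+e^{-1+c}>0\qquad(c>0).$$

**A sharper minimum.** In Proposition 2, take $N=1$, $f_1(\theta)=\theta_1+\theta_2^2$, $y_1=1$ and $\alpha\nu<1/4$. With $u=\theta_2^2$, we have $c_1=\nu(1+4u)$ and $|\theta|^2=(1-u)^2+u$ on $\mathcal Z$. Standard VI selects $u_0=1/2-2\alpha\nu$. For every $\gamma>0$, the derivative of $F_\gamma$ is negative on $[0,u_0]$, so Ent-VI selects a strictly sharper minimum.

## 6 CONCLUSION

In the benign overfitting regime with a Gaussian likelihood and $\alpha\le\gamma$, full-covariance Ent-VI replaces the squared loss by an explicit Huber-type loss. This explains both its robustness to heavy tails and its bias under skewed noise.

The characterization is proved for models that are linear in their parameters. It does not cover feature learning, and Theorem 5(iii) shows that diagonal posteriors can behave differently. When $D$ is a large fixed multiple of $N$, Theorem 1 gives only an approximation, and the exact limit remains open.

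# Supplementary Material

## A PROOF OF THEOREM 1 (REDUCTION)

Let $\zeta=\Psi z$, and let $z_\perp$ be the projection of $z$ on $\ker\Psi$. Under the prior, $\beta$, $\zeta$ and $z_\perp$ are independent, and $\zeta\sim\mathcal N(0,G)$. Under a nondegenerate Gaussian $q$, we can write

$$\beta=m+S^{1/2}\xi,\qquad\zeta=c+B\xi+V^{1/2}\xi',$$

with independent standard Gaussian vectors $\xi,\xi'$ and $V\succ0$. Put $M=cc^\top+BB^\top+V$ and $d_n=V_{nn}$, and let $B_n$ be the $n$th row of $B$. Then

$$\mu_n=m^\top\varphi_n+c_n,\qquad v_n=|S^{1/2}\varphi_n+B_n|^2+d_n.$$

The chain rule for the KL divergence gives

$$J=J^\circ+\mathrm{tr}\big((G^{-1}-I)M\big)+\ln\det G+K_\perp,\tag{5}$$

$$J^\circ:=\sum_n\Lambda_n(\mu_n,v_n)+2\,\mathrm{KL}\big(\mathcal N(m,S)|\mathcal N(0,\Pi)\big)+\mathrm{tr}M-\ln\det V-N.$$

Here $K_\perp\ge|\mathbb E_qz_\perp|^2$ is twice the conditional KL divergence of $z_\perp$. It can be made zero without changing the other terms.

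**Part (i).** Hadamard's inequality gives $-\ln\det V\ge-\sum_n\ln d_n$. Put $s_n=\varphi_n^\top S\varphi_n$ and $b_n=|S^{1/2}\varphi_n+B_n|-\sqrt{s_n}$. Then $b_n^2\le|B_n|^2$, so $J^\circ\ge R_N(m,S)$.

Conversely, any values $(b_n,c_n,d_n)$ in Eq. (3) are realized by taking $V$ diagonal and $B_n$ equal to $b_n$ times a unit vector along $S^{1/2}\varphi_n$. If $\varphi_n=0$, any unit vector will do. Hence

$$\inf_{c,B,V}J^\circ=R_N(m,S),\tag{6}$$

which proves the identity when $G=I$.

For the growth bound, choose $l$ with $I_l:=\int_{-l}^lp(y_n|f)^\gamma df>0$. Then

$$\Lambda_n(\mu,v)\le a(|\mu|+l)^2/v+a\ln(2\pi v)-2a\ln I_l.$$

Taking $b=c=0$ and $d=\sqrt a|\mu|$ gives $\rho_n\le2\sqrt a|\mu|+O(\ln|\mu|)$.

**Part (ii).** We have $\Lambda_n\ge a\ln d_n$ and $(1-a)\ln d_n\le d_n/2\le M_{nn}/2$. With Hadamard's inequality, this gives $J^\circ+N\ge\frac12\mathrm{tr}M$. Since $\|G^{-1}-I\|\le2\eta$, Eq. (5) yields

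$$(1-4\eta)(J^\circ+N)\le J-\ln\det G+N-K_\perp\le(1+4\eta)(J^\circ+N).\tag{7}$$

By Eq. (6), $(1-4\eta)(J^\circ(\hat q)+N)\le(1+4\eta)(\inf R_N+N)+1$. Thus

$$J^\circ(\hat q)+N\le(1+16\eta)(\inf R_N+N)+2,$$

and the first claim follows. Near-optimality also forces $K_\perp\le1$. Therefore

$$|\hat z|^2\le c^\top G^{-1}c+1\le\tfrac{16}7(J^\circ(\hat q)+N)+1\le7(\inf R_N+N+1).\qquad\square$$

## B PROOF OF THEOREM 2 (IMPLICIT LOSS)

We prove the theorem together with the following properties.

**Lemma 1.** *The minimizer $v(r,s)$ in Eq. (4) is unique and continuous, and $g=ar/(a+\lambda+v)$. Moreover:*

*(a) $v$ is nondecreasing in $|r|$, and strictly increasing for $|r|>1$.*

*(b) For $r\ge0$, $g(r,\cdot)$ is nonincreasing and $2/\sqrt a$-Lipschitz.*

*(c) For each $s_0$, the functions $\rho(\cdot,s)$ with $s\le s_0$ are uniformly strongly convex on $|r|\le\sqrt{a/2}$.*

*(d) $1-2M\le\partial_s\rho\le1$ whenever $|r|\le M$ and $M\ge1$.*

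*(e) With $c_0=1/(2+2\lambda)$,*

$$a\ln\big(1+c_0(r^2+s)\big)-2\le\rho(r,s)\le\rho(0,0)+2|r|+s.$$

*Proof.* **The formula.** Fix $v=(\sqrt s+b)^2+d$ in Eq. (3). Minimizing over $c$ gives $ar^2/(a+\lambda+v)$. Write $\sqrt s+b=t\sqrt v$ and $d=v(1-t^2)$ with $|t|<1$. Then

$$b^2+d-\ln d=v+s-\ln v-\big[2t\sqrt{sv}+\ln(1-t^2)\big].$$

The maximum of the bracket over $t$ is $H(sv)$. This proves Eq. (4).

**Convexity.** Put $\omega=\sqrt{1+4sv}$, and evaluate the derivatives of $H$ at $sv$. Direct calculation gives

$$H'=\frac2{1+\omega},\qquad H''=-\frac{(H')^2}\omega,\qquad\frac1v+sH'=\frac1{vH'},\qquad W_{vs}=-\frac1\omega.$$

Let $A=1/v-a/(\lambda+v)\ge0$. Then $W_v=1-A-sH'\le1$. Since $a\le1$, we have $v^{-2}-a(\lambda+v)^{-2}\ge A^2$, and hence

$$W_{vv}\ge A^2+\frac{(sH')^2}\omega\ge\frac{(1-W_v)^2}{2\omega}.\tag{8}$$

The expression in Eq. (4) is therefore jointly convex in $(r,v)$, so $\rho(\cdot,s)$ is convex. It is clearly even.

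The expression is coercive in $v$, locally uniformly in $(r,s)$. Its minimizer is unique, by strict convexity if $r\ne0$ and by Eq. (8) if $r=0$. The minimizer is therefore continuous, and the envelope theorem gives

$$g=\frac{ar}{a+\lambda+v},\qquad\partial_s\rho=1-vH'(sv).$$

Unless $(a,\lambda)=(1,0)$, we have $W(0,s)=\infty$ and so $v>0$. If $(a,\lambda)=(1,0)$, then $v=0$ exactly when $r^2+s\le1$, and there $g=r$. Also in this case $v(r,0)=(|r|-1)_+$, which gives $\rho(r,0)=h(r)-1$.

**The response.** Where $v>0$, the first-order condition reads

$$x:=g^2/a=W_v(v,s)\le1.\tag{9}$$

Thus $|g|\le\sqrt a$. As $r\to\infty$, this forces $v\to\infty$, so $W_v\to1$ and $g\to\sqrt a$. The left side of Eq. (9) equals $ar^2/(a+\lambda+v)^2$ and $W_v$ is nondecreasing in $v$, which proves (a).

Put $e=a+\lambda+v$. By Eq. (8),

$$\omega(eW_{vv}+2x)\ge a(1-x)^2/2+2x\ge a/2.$$

We may therefore differentiate Eq. (9) implicitly, and we obtain

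$$\partial_rg=\frac{aW_{vv}}{eW_{vv}+2x},\qquad\partial_sg=-\frac g{\omega(eW_{vv}+2x)}.$$

The second formula gives (b). If $|r|\le\sqrt{a/2}$, then $x\le1/2$, so $\partial_rg\ge a/(e+8\omega)$. Since $v$ is bounded on compact sets, (c) follows. Both conclusions extend over the region $v=0$, because $g$ is continuous and equals $r$ there.

For (d), if $v\le2M$ then $vH'\le2M$. Otherwise $x\le1/4$, so $3/4\le A+sH'\le1/(vH')$, and again $vH'\le2M$.

The upper bound in (e) follows from $|g|\le1$ and (d). For the lower bound, recall that $d\le v$. Treating $v\ge1$ and $v<1$ separately gives

$$a\ln(\lambda+v)+d-1-\ln d\ge a\ln(1+v)-2.$$

Using $u\ge\ln(1+u)$, the expression in Eq. (3) is therefore at least

$$a\Big[\frac{r^2}{(1+\lambda)(1+v)}+b^2\Big]+a\ln(1+v)-2\ \ge\ a\ln\Big(1+v+b^2+\frac{r^2}{1+\lambda}\Big)-2.$$

Finally, $s\le2v+2b^2$. $\square$

## C PROOF OF THEOREM 3 (CONVERGENCE)

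Below, "w.h.p." means with probability tending to one, and $[t]_M$ denotes $t$ clipped to $[-M,M]$. We write $\ell_{m,S}=\rho(y-m^\top\varphi,\varphi^\top S\varphi)$ and

$$\mathcal B_K=\{(m,S):S\succeq0,\ |m|^2+\mathrm{tr}S\le K\}.$$

**Lemma 2.** *Let $F(t,s)$ depend on the observation, be $A_1$-Lipschitz in $t$ and $A_2$-Lipschitz in $s$, and satisfy $F(0,0)=0$. Under Assumption 1 i), for $k\le N$,*

$$\mathbb E\sup_{|m|\le\delta,\ S\succeq0,\ \mathrm{tr}S\le K}\big|(P_N-\mathbb E)F(m^\top\varphi,\varphi^\top S\varphi)\big|\le C_L(A_1\delta+A_2K)\sqrt{k/N}.$$

*Proof.* We use the following inequality of Maurer (2016). If $F_n:\mathbb R^2\to\mathbb R$ are $A$-Lipschitz for the Euclidean norm and all $\xi$'s are independent random signs, then for any family of vectors $(u_n)$,

$$\mathbb E\sup\sum_n\xi_nF_n(u_n)\le\sqrt2A\,\mathbb E\sup\sum_{n,j}\xi_{nj}u_{nj}.$$

Our class contains the zero function. By symmetrization and this inequality, the quantity in the lemma is at most a constant times

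$$\frac{A_1\delta}N\,\mathbb E\Big|\sum_n\xi_n\varphi_n\Big|+\frac{A_2K}N\,\mathbb E\Big\|\sum_n\xi_n\varphi_n\varphi_n^\top\Big\|.$$

The first expectation is at most $\sqrt{Nk}$. The second is at most $C_L(\sqrt{Nk}+k)$, by Bernstein's inequality on a $1/4$-net of the sphere. $\square$

**Lemma 3.** *Let $p_0=1/(16L^4)$. Under Assumption 1, the following hold w.h.p.*

*(a) $\|P_N\varphi\varphi^\top\|\le2$. Hence $P_N(\varphi^\top S\varphi>s_0)\le2\,\mathrm{tr}S/s_0$ for all $S\succeq0$ and $s_0>0$.*

*(b) Let $\mathcal E$ be an event independent of $\varphi$ with fixed positive probability. For all $Q\succeq0$ of trace one, $P_N(\mathcal E,\ \varphi^\top Q\varphi\ge1/4)\ge\frac34p_0\mathbb P(\mathcal E)$.*

*(c) For each fixed $K_0$ there is a fixed $K$ such that either of $P_N\ell_{m,S}\le K_0$ and $\mathcal R(m,S)\le K_0$ implies $(m,S)\in\mathcal B_K$.*

*Proof.* For (a), apply Lemma 2 to $F=s$ and then use Markov's inequality.

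For (b), $\varphi^\top Q\varphi$ has mean one and second moment at most $4L^4$. The Paley–Zygmund inequality gives $\mathbb P(\varphi^\top Q\varphi\ge1/2)\ge p_0$. Apply Lemma 2 to $F=1_{\mathcal E}\min\{(4s-1)_+,1\}$.

For (c), let $T=|m|^2+\mathrm{tr}S>0$ and $Q=(mm^\top+S)/T$. Choose $M_0$ with $\mathbb P(|y|>M_0)\le p_0/8$ for all $N$. We have

$$(y-m^\top\varphi)^2+\varphi^\top S\varphi\ge T\varphi^\top Q\varphi/2-y^2.$$

The right side is at least $T/8-M_0^2$ on a set of mass at least $p_0/2$. This holds under the population law and, w.h.p. and uniformly in $Q$, under $P_N$. By Lemma 1(e), both risks are at least

$$\tfrac12ap_0\ln\big(1+c_0(T/8-M_0^2)_+\big)-2.\qquad\square$$

*Proof of Theorem 3.* We first show that, for fixed $K$,

$$\sup_{\mathcal B_K}|P_N\ell_{m,S}-\mathcal R(m,S)|=o_P(1).\tag{10}$$

With the residual clipped at $M$, this follows from Lemma 1(d) and Lemma 2 applied to $\rho([y-t]_M,s)-\rho([y]_M,0)$, since the subtracted term is bounded. Clipping changes the loss by at most

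$$2(|y-t|-M)_+\le2(|y|-M/2)_++t^2/M.$$

By uniform integrability and Lemma 3(a), its sample and population averages are uniformly small for large $M$. This proves Eq. (10).

Next, take $(m,S)\in\mathcal B_K$ and replace $S$ by $S+I/N$. By Lemma 1(d), this raises the average loss by at most $P_N|\varphi|^2/N=o_P(1)$. The KL term of $R_N$ is then at most $(K+1)/\tau+2k\ln N=o(N)$. Hence

$$\inf R_N/N\le\inf_{\mathcal B_K}\mathcal R+o_P(1)\le\mathcal R(0,0)+o_P(1),\tag{11}$$

and $\mathcal R(0,0)$ is bounded.

Theorem 1(ii) now gives $P_N\ell_{\hat m,\hat S}\le\inf R_N/N+o_P(1)$. By Lemma 3(c), for a large fixed $K$ we have $(\hat m,\hat S)\in\mathcal B_K$ w.h.p. and $\inf_{\mathcal B_K}\mathcal R=\inf\mathcal R$. Eqs. (10) and (11) prove the first claim.

Finally, $|\hat z|^2=O_P(N)$ by Theorem 1(ii). Thus $\mathbb E_x(\hat z^\top\psi)^2\le\|\mathbb E\psi\psi^\top\|\,|\hat z|^2=O_P(\eta_N)$. $\square$

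## D PROOF OF COROLLARY 1 (HUBER LIMIT)

By Lemma 1(e), $\bar\rho$ is continuous and tends to infinity as $|t|+s\to\infty$. Hence $\mathcal M$ is nonempty and compact. By independence,

$$\mathcal R(m,S)=\mathbb E_x\,\bar\rho\big((m-\beta^*)^\top\varphi,\ \varphi^\top S\varphi\big).$$

The constant feature shows that $\inf\mathcal R=\min\bar\rho$.

Put $\Delta=\hat m-\beta^*$. The function $\bar\rho-\min\bar\rho$ is bounded away from zero outside each neighborhood of $\mathcal M$. Theorem 3 and Markov's inequality therefore give $\mathrm{dist}(\Delta^\top\varphi,\mathcal T)\to0$ in probability. Since $|\Delta|$ is bounded w.h.p., so is $\mathbb E_x(\Delta^\top\varphi)^4$, and the convergence also holds in $L^2$ over $x$. The term $\hat z^\top\psi$ is negligible by Theorem 3.

Now let $(a,\lambda)=(1,0)$. We claim that

$$\rho(2,s)\ge2=\rho(2,0),\quad\text{with strict inequality for }s>0.\tag{12}$$

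For $v>0$, $W(v,s)+1$ is a minimum of $\ln v+b^2+d-\ln d$ over pairs with $d\le v$. Thus $W+1\ge v$ for $v\le1$, and $W+1\ge1+\ln v$ for $v\ge1$. In these two cases, $4/(1+v)+W-2$ is at least

$$\frac{(1-v)^2}{1+v}\qquad\text{and}\qquad\ln v-\frac{2(v-1)}{v+1},$$

respectively. Each is positive unless $v=1$. At $v=1$ the difference equals $s-H(s)$, which is positive for $s>0$. This proves Eq. (12).

Let $\Gamma_s(r)=\rho(r,s)-\rho(r,0)$. It is nonincreasing on $[0,\infty)$ by Lemma 1(b). It is convex on $[1,\infty)$, because $h$ is linear there. With $w=\mathbb E\max\{|\varepsilon-t|,1\}$, Jensen's inequality gives

$$\bar\rho(t,s)\ge\bar\rho(t,0)+\Gamma_s(w).\tag{13}$$

If $w\le2$, then $\Gamma_s(w)\ge\Gamma_s(2)>0$ for $s>0$. If $w>2$, then $\mathbb Eh(\varepsilon-t)\ge2w-2$ and $\rho(w,0)=2w-2$, so

$$\bar\rho(t,s)\ge\rho(w,s)-1\ge\rho(2,s)-1\ge1.$$

Under the condition in (i), $\min_t\bar\rho(t,0)<1$. Every minimizer therefore has $w\le2$ and $s=0$, which proves (i).

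For (ii), symmetry and convexity make $t=0$ optimal for every $s$. At $t=0$ we have $w=1+\mathbb E(|\varepsilon|-1)_+$, so Eq. (13) gives sufficiency. Conversely, $\Gamma_s(r)/s\le1$ tends to $1-(|r|-1)_+$ as $s\downarrow0$. If $w>2$, the reverse Fatou lemma gives $\bar\rho(0,s)<\bar\rho(0,0)$ for small $s$. $\square$

## E PROOF OF THEOREM 4 (ROBUSTNESS)

**Part (i).** Put $t=\Delta^\top\varphi$ and $s=\varphi^\top\hat S\varphi$. Theorem 1(ii) and Eq. (11) give $R_N(\hat m,\hat S)\le R_N(\beta^*,\hat S)+O_P(N\eta_N+1)$. Therefore

$$P_N\mathcal D\le2P_N[g(\varepsilon,s)t]+O_P\Big(\eta_N+\frac1N+\frac1{N\tau}\Big),\tag{14}$$

where $\mathcal D=\rho(\varepsilon-t,s)-\rho(\varepsilon,s)+2g(\varepsilon,s)t$ is nonnegative by convexity. We work on the event $(\hat m,\hat S)\in\mathcal B_K$.

*Curvature.* Let $r_0=\sqrt{a/8}$. Apply Lemma 3(b) with $\mathcal E=\{|\varepsilon|\le r_0\}$, and Lemma 3(a) with a large fixed $s_0$. W.h.p., a fixed positive fraction of the sample satisfies

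$$|\varepsilon|\le r_0,\qquad t^2\ge|\Delta|^2/4,\qquad s\le s_0.$$

At these points, Lemma 1(c) and convexity give $\mathcal D\ge c\min\{t^2,r_0^2\}$. Since $|\Delta|$ is bounded, $P_N\mathcal D\ge c'|\Delta|^2$.

*Noise.* Let $M=L\sqrt{\ln N}$. For fixed $u$ and $S$, the variable $g(\varepsilon,\varphi^\top S\varphi)[u^\top\varphi]_M$ has mean zero, because $g$ is odd and $\varepsilon$ is symmetric. By Lemmas 1(b) and 2, its sample average is $O_P(M\sqrt{k/N})$, uniformly over $|u|\le1$ and $\mathrm{tr}S\le K$.

Since $|g|\le1$, the clipping error is at most $P_N(|u^\top\varphi|-M)_+$. By the sub-Gaussian tail bound and Lemma 2, this is uniformly $O(1/N)+O_P(\sqrt{k/N})$. Hence

$$|P_N[g(\varepsilon,s)t]|\le|\Delta|\,O_P\big(\sqrt{k\ln N/N}\big).$$

Substituting both bounds in Eq. (14) gives the stated rate for $|\Delta|^2$. Finally, $\mathrm{MSE}=|\Delta|^2+\mathbb E_x(\hat z^\top\psi)^2$, and the last term is $O_P(\eta_N)$.

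**Part (ii).** For standard VI, $\beta^{*\top}\hat m=\sum_nw_ny_n$, where $w$ does not depend on the labels. Conditionally on the inputs, stability gives

$$\beta^{*\top}\Delta\ \overset{d}{=}\ (w^\top\Phi\beta^*-1)+\|w\|_p\,\varepsilon.$$

If $w^\top\Phi\beta^*\le1/2$, symmetry gives $|\Delta|\ge1/2$ with conditional probability at least $1/2$.

Otherwise, let $p'=p/(p-1)$. By Markov's inequality, $\|\Phi\beta^*\|_{p'}\le CN^{1/p'}$ with probability at least $0.9$. On this event, Hölder's inequality gives $\|w\|_p\ge N^{-1/p'}/(2C)$. Choose $t_0>0$ with $\mathbb P(|\varepsilon|\ge t_0)\ge0.9$. By symmetry, $|\Delta|\ge t_0\|w\|_p$ with conditional probability at least $0.45$.

The claim follows from $\mathrm{MSE}\ge|\Delta|^2$ and $0.9\times0.45>1/3$. $\square$

## F PROOF OF THEOREM 5 (MSE)

**Part (i).** Fix $s$ and put $w(c)=a/(a+\lambda+v(c,s))$. By Lemma 1(a), $w$ is continuous and nonincreasing, and it is strictly decreasing on $(1,\infty)$. Since $\mathbb E\varepsilon=0$, Fubini's theorem gives

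$$\mathbb Eg(\varepsilon,s)=\mathbb E[\varepsilon w(|\varepsilon|)]=\int_0^\infty\mathbb E[\varepsilon1\{|\varepsilon|>c\}]\,dw(c)<0.$$

Thus $\partial_t\bar\rho(0,s)>0$ for every $s$. By convexity, every minimizer has $t<0$. Corollary 1 completes the proof.

**Parts (ii) and (iii).** We first show that both estimators have the following two properties.

1. $|\hat z|^2=O_P(N)$.
2. Up to an error of $1$, $\hat m$ minimizes $(y-\Phi m)^\top\Omega(y-\Phi m)+m^\top\Pi^{-1}m$, where $y$ is the label vector and $\|\Omega-\mathrm{diag}\,w(\varphi_n^\top S'\varphi_n)\|=o_P(1)$. Here $w:[0,\infty)\to(0,1]$ is fixed, nonincreasing and $1$-Lipschitz, and $S'\succeq0$ has trace at most a fixed $K$ w.h.p.

For standard VI, eliminating $z$ gives $\Omega=(G+\sigma^2I/\alpha)^{-1}$, so we take $w$ constant and $S'=0$. Comparison with $m=\beta^*$ gives $|\hat z|^2\le\varepsilon^\top\Omega\varepsilon+|\beta^*|^2/\tau=O_P(N)$.

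For diagonal Ent-VI, comparison with $\mathcal N(0,I/N)\otimes\mathcal N(0,I_D)$ gives $J(\hat q)\le CN$ w.h.p. Since $\Lambda_n\ge a\ln\lambda$, we get $2\,\mathrm{KL}(\hat q|\pi)\le C'N$, which bounds $|\hat z|^2$. Eqs. (6) and (7) and Lemma 3(c) bound $\mathrm{tr}\hat S$.

Let $u_j$ be the posterior variance of $z_j$. Since $(\sqrt u-1)^2\le u-1-\ln u$, the triangle inequality gives

$$\Big|\Big(\sum_ju_j\psi_{nj}^2\Big)^{1/2}-|\psi_n|\Big|\le\sqrt{C'N}\,\max_{n,j}|\psi_{nj}|=o_P(1).$$

Hence $v_n=\varphi_n^\top\hat S\varphi_n+1+o_P(1)$, uniformly in $n$. Eliminating the mean of $z$ at fixed covariance gives $\Omega=(G+\mathrm{diag}(\lambda+v_n)/a)^{-1}$. The second property therefore holds with $S'=\hat S$ and $w(s)=a/(a+\lambda+1+s)$.

Now put $t=\Delta^\top\varphi$. In both cases, comparison with $\beta^*$ gives

$$P_N[wt^2]\le2P_N[w\varepsilon t]+o_P(1)(1+|\Delta|^2).$$

By Lemma 3(a) and (b), the left side is at least $c|\Delta|^2$ w.h.p.

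It remains to show that $P_N[w(\varphi^\top S\varphi)\,\varepsilon\,u^\top\varphi]=o_P(1)$, uniformly over $|u|\le1$ and $\mathrm{tr}S\le K$. Replace $\varepsilon$ by a bounded centered function $\varepsilon'$ of $\varepsilon$, and $u^\top\varphi$ by $[u^\top\varphi]_M$. The modified average is uniformly $o_P(1)$ by Lemma 2. By Lemma 3(a), the replacement error is w.h.p. at most

$$\big(2P_N(\varepsilon-\varepsilon')^2\big)^{1/2}+\|\varepsilon'\|_\infty/(2M).$$

This is arbitrarily small when we choose $\varepsilon'$ and then $M$. Thus $|\Delta|\to0$, and $\mathrm{MSE}=|\Delta|^2+O_P(\eta_N)\to0$. $\square$

## G PROOFS OF THE PROPOSITIONS

**Proposition 1.** Rescale the parameters so that the prior is $\mathcal N(0,I)$, and let $\chi_n$ be the full feature vector. Put $u_n=\lambda+v_n$ and $r_n=y_n-\mu_n$. At fixed covariance $\Sigma$, $J$ is the stated ridge objective. Stationarity in $\Sigma$ gives

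$$\Sigma^{-1}=I+a\sum_n\Big(\frac1{u_n}-\frac{r_n^2}{u_n^2}\Big)\chi_n\chi_n^\top\ \preceq\ A:=I+a\sum_n\frac{\chi_n\chi_n^\top}{u_n}.$$

The $n$th leverage score is $(a/u_n)\chi_n^\top A^{-1}\chi_n\le av_n/u_n\le a$. This proves (i).

For (ii), data processing and Hadamard's inequality give $2\,\mathrm{KL}(q|\pi)\ge-\sum_n\ln v_n-C$, where $C$ does not depend on $\lambda$. Hence

$$J\ge(a-1)\sum_n\ln(\lambda+v_n)-C.$$

Give the fitted values the law $\mathcal N(y,\lambda I)$, and keep the prior conditionally on them. This choice has $J=(a-1)N\ln\lambda+O(1)$. Every minimizer therefore has $v_n=O(\lambda)$. All ridge weights tend to infinity, which proves (ii). $\square$

**Proposition 2.** Let $\xi$ be a standard Gaussian vector, and put $X_n=(f_n(\mu+\sigma\sqrt\nu\,\xi)-y_n)/\sigma$. Up to a constant, $2N$ times Eq. (1) equals

$$\sum_n-\frac2\gamma\ln\mathbb Ee^{-\gamma X_n^2/2}+\frac{|\mu|^2}\alpha.$$

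Every term is nonnegative. At a fixed $\mu=\theta\in\mathcal Z$, we have $X_n\to\sqrt\nu\,\nabla f_n(\theta)^\top\xi$, so the objective tends to $F_\gamma(\theta)$. Hence the minimizers are bounded, and the limit superior of the minimum is at most $\inf_{\mathcal Z}F_\gamma$.

Take a subsequence of minimizers with $\mu\to\theta$ and $(f_n(\mu)-y_n)/\sigma\to t_n\in[-\infty,\infty]$. By bounded convergence, the $n$th term tends to

$$\frac1\gamma\ln\big(1+\gamma c_n(\theta)\big)+\frac{t_n^2}{1+\gamma c_n(\theta)}.$$

All $t_n$ are therefore finite. Thus $\theta\in\mathcal Z$ and $F_\gamma(\theta)\le\inf_{\mathcal Z}F_\gamma$.

For standard VI, the $n$th term is $\mathbb EX_n^2$. The same argument applies, with dominated convergence for the upper bound and Fatou's lemma for the lower bound. The last claim follows from $F_0(\theta_0)\le F_0(\theta_\gamma)$. $\square$
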